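# A Polyhedral Frobenius Theorem with Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P=\{x\in\mathbb R^n: Ax\le b\}$ be a polytope, where $A$ is integral with subdeterminants bounded by $\Delta$, and let $W\in\mathbb Z^{d\times n}$ have entries bounded by $\omega$. For a linear or separable convex cost $g$, let $\varphi(y)$ be the least cost of an integer point of $P$ with $Wx=y$. The smallest modulus that makes $\varphi$ convex on every residue class can be exponential in $\omega$, even for $d=1$. We prove that, for fixed $d$, moduli polynomial in $n$, $\omega$ and $\Delta$ nevertheless suffice for convex optimization. For every convex $f$, each minimizer of $f+\varphi$ lies in a residue class of such a modulus on which $\varphi$ can be replaced by its convex envelope without lowering the minimum. Hence $f(Wx)+g(x)$ can be minimized over $P\cap\mathbb Z^n$ in time polynomial in $n$, $\omega$, $\Delta$ and the encoding length, given a first-order oracle for $f$ and an oracle for the cheapest point of a fiber.

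## 1. The Problem

We study

$$\min\{f(Wx)+g(x)\ :\ Ax\le b,\ x\in\mathbb Z^n\}. \tag{1}$$

The data are as follows.

- Matrices $A\in\mathbb Z^{m\times n}$ and $W\in\mathbb Z^{d\times n}$, and $b\in\mathbb Z^m$. The set $P=\{x:Ax\le b\}$ is nonempty and bounded, so $A$ has rank $n$. Its rows are $a_1^T,\dots,a_m^T$.
- A **cost** $g(x)=\sum_{i=1}^m g_i(a_i^Tx)$, with each $g_i:\mathbb R\to\mathbb R$ convex. Every linear function has this form. So does every separable convex function once bounds on the variables are added to the system, which does not increase the largest subdeterminant.
- A closed convex function $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with a **first-order oracle**. At a rational $y$, it returns $f(y)$ and a subgradient or, if $f(y)=\infty$, an inequality separating $y$ from the domain of $f$.
- A **fiber oracle with costs**. For $y\in\mathbb Z^d$, it returns
$$\varphi(y)=\min\{g(x): x\in P\cap\mathbb Z^n,\ Wx=y\}$$
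and a minimizer, or reports that $\varphi(y)=\infty$.

Adjiashvili, Oertel and Weismantel [1] treat the case $g=0$. Their polyhedral Frobenius theorem describes the set $\mathcal R=W(P\cap\mathbb Z^n)$, away from the boundary of $WP$, as a union of affine lattices of small determinant. Thus it tells us which fibers are nonempty. It gives no information about their costs, and a linear cost can be added as a row of $W$ only if it is written in unary.

**Question.** Do lattices of polynomial determinant also control the cheapest points of the fibers, well enough to solve (1)?

## 2. Main Result (Optimization Version)

We use the following parameters.

- The positive integers $\Delta$ and $\omega$ bound the absolute values of the subdeterminants of $A$ and of the entries of $W$.
- A *circuit* is a primitive integer vector orthogonal to $n-1$ linearly independent rows of $A$. The positive integer $L$ bounds $\|Wz\|_\infty$ over all circuits $z$. One can always take $L=n\omega\Delta$.
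- The encoding length of the input, which includes $\Delta$ and $L$, is $\ell$. Oracle answers are rational, of length polynomial in $\ell$ and the length of the query. Running times count arithmetic operations and oracle calls.

**Theorem 1.** *Given the two oracles of Section 1, problem (1) can be solved exactly, or recognized as infeasible, in deterministic time*
$$(n\Delta)^{O(d)}\,(2dL)^{O(d^2)}\,\ell^{O(1)}.$$
*For fixed $d$ this is polynomial in $n$, $\omega$, $\Delta$ and $\ell$.*

The fiber problem is the special case of (1) in which $f$ is the indicator function of a point. For fixed $d$ and polynomially bounded $\omega$ and $\Delta$, the two problems are therefore polynomially equivalent. In the following cases the fiber oracle can be implemented.

**Corollary 2.** *Let $f$ have a first-order oracle, and let the $g_i$ have evaluation oracles.*

*(a) If $P$ is a box and $g$ is separable convex, then (1) can be solved in time $(2d\omega)^{O(d^2)}\ell^{O(1)}$.*

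*(b) Join two variables if they occur in a common row of $A$. If $d$ and the treewidth of this graph are fixed, then (1) can be solved in time polynomial in $\omega$, $\Delta$ and $\ell$.*

Apart from [1], the closest earlier results are these.

- **Separable $f$.** Here proximity to the continuous optimum applies (Hochbaum, Shanthikumar [12]). It fails for general convex $f$, even over a cube (Hunkenschröder, Pokutta, Weismantel [13]).
- **Boxes and linear costs.** Dadush, Léonard, Rohwedder and Verschae [7] obtain time $n^d(d\omega)^{O(d^2)}\ell^{O(1)}$ for convex $f$. They ask whether the factor $n^d$ can be removed. Corollary 2(a) removes it and allows nonlinear costs. Their method enumerates dual vertices. For general $P$ there are too many: the value function of a flow problem can have exponentially many linear pieces with $d=\Delta=\omega=1$ [9, 18].
- **Convexity on residue classes.** This was proved for integer cones by Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [5], for linear value functions by Eisenbrand and Rothvoss [10], and for separable convex ones by Ligthart [17]. It underlies the algorithms for 4-block programs [15, 16]. For a box, Ligthart's modulus is $2^{O((\sqrt d\,\omega)^d)}$, so enumerating its residue classes takes time exponential in $\omega^d$. Our moduli for a box are at most $n^{10}(2d\omega)^{O(d)}$.

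The recent preprints [8, 14] also study conditions or objectives on a low-dimensional image, and special cases of Corollary 2(a) may overlap with them. Our main contribution is the result for general polytopes and the geometric theorem behind it. To our knowledge, Theorem 1 is new even for totally unimodular $A$ and linear $g$.

**Remark.** In [1], $f$ may be any function with an integer minimization oracle. That generality is impossible in (1). Take $n=d=1$, $W=1$, $P=[0,B]$ and $g(x)=x^2$. On $\{0,\dots,B\}$ let $f(y)=-y^2$, lowered by $1/2$ at one hidden point $s$. Since $f$ is strictly decreasing, its minimizer over any subset does not depend on $s$. But $s$ is the unique solution of (1), and finding it takes $\Omega(B)$ evaluations.

## 3. The Approach

A *residue class of modulus $D$* is an affine lattice $\Lambda=r+D\mathbb Z^d$ with $r\in\mathbb Z^d$. A *random point* is a finitely supported random vector, and its *values* are those it takes with positive probability. For $y\in\mathbb R^d$ put

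$$\varphi_\Lambda(y)=\min\{\mathbb E\,g(X)\ :\ X\text{ a random point of }P\cap\mathbb Z^n,\ WX\in\Lambda,\ \mathbb E\,WX=y\}.$$

This is the convex envelope of the restriction of $\varphi$ to $\Lambda$. It is a polyhedral function with domain $\operatorname{conv}(\mathcal R\cap\Lambda)$, and $\varphi_\Lambda\le\varphi$ on $\Lambda$.

If equality held on all classes of one small modulus, (1) would split into few convex integer programs in dimension $d$. It is known that a universal modulus must be exponentially large (see [17]). This already happens for a single instance.

**Example.** Let $d=1$, $W=(1,2,\dots,\omega)$, $B=\operatorname{lcm}(1,\dots,\omega)$, $P=[0,B]^\omega$ and $g(x)=\sum_j j^2x_j$. Given $D<B$, choose $k\le\omega$ with $k\nmid D$. The function $g(x)-kWx$ is minimal on $P$ exactly when $x_j=B$ for $j<k$ and $x_j=0$ for $j>k$. So $\varphi(y)-ky$ is minimal exactly on a progression $u,u+k,\dots,u+kB$. This progression contains $u$ and $u+kD$, but not $u+D$. For $\Lambda=u+D\mathbb Z$ we get $\varphi_\Lambda(u+D)<\varphi(u+D)$.

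We therefore let the modulus depend on $f$ and on the class, and require only that the envelope create no point better than the true optimum.

Suppose this fails for every small modulus. Each failure is witnessed by a random point. The rows of $A$ along which the witnesses vary widely determine a lattice of available corrections. We find a modulus divisible by the index of its own correction lattice. A mixture of witnesses for that modulus can then be rounded onto a single fiber at no extra cost, which is a contradiction.

## 4. The Main Tool: Rounding in Convex Order

### Circuits

Let $\mathcal C=-\mathcal C$ be the set of circuits. We recall two standard facts (see Cook, Gerards, Schrijver, Tardos [4]).

- By Cramer's rule, $\|z\|_\infty\le\Delta$ and $\|Az\|_\infty\le\Delta$ for all $z\in\mathcal C$.
- Every $v\in\mathbb R^n$ has a *conformal decomposition* $v=\sum_{j=1}^k\lambda_jz_j$ with $k\le n$, $\lambda_j>0$ and $z_j\in\mathcal C$. This means that each $a_i^Tz_j$ is zero or has the sign of $a_i^Tv$. Indeed, these sign conditions define a pointed cone whose extreme rays are spanned by circuits.

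Let $\|\cdot\|_{\mathcal C}$ be the norm with unit ball $\operatorname{conv}\mathcal C$. Then
$$\|Av\|_\infty\le\Delta\|v\|_{\mathcal C},\qquad \|Wv\|_\infty\le L\|v\|_{\mathcal C}.$$
Set
$$H=(dL)^d,\qquad \rho=n(d+1)H,\qquad \theta=6\Delta\rho^2 .$$
A determinant of order at most $d$ with entries bounded by $L$ is at most $H$ in absolute value. If one column is bounded by $\beta L$ instead, the bound is $\beta H$.

**Definition (correction lattice).** For $I\subseteq\{1,\dots,m\}$, let $\mathcal C_I$ be the set of circuits $z$ with $a_i^Tz=0$ for all $i\notin I$. Let $M_I$ be the group generated by $W\mathcal C_I$, let $V_I$ be its linear span, and let $\operatorname{ind}(I)$ be the index of $M_I$ in $V_I\cap\mathbb Z^d$.

The least common multiple of all these indices can be exponential. Along a chain it is small.

**Lemma 3.** *If $I_0\supseteq I_1\supseteq\dots\supseteq I_k$, then $\operatorname{lcm}(\operatorname{ind}(I_0),\dots,\operatorname{ind}(I_k))\le H$.*

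*Proof.* Choose a basis of $V_{I_k}$ from $W\mathcal C_{I_k}$. Extend it to a basis of $V_{I_{k-1}}$ by vectors of $W\mathcal C_{I_{k-1}}$, and continue up to $V_{I_0}$. Let $N$ be the lattice generated by the final basis. The order of $G=(V_{I_0}\cap\mathbb Z^d)/N$ is the greatest common divisor of the maximal minors of this basis, so $|G|\le H$.

By construction, $N\cap V_{I_j}\subseteq M_{I_j}$. Hence $\operatorname{ind}(I_j)$ divides the order of $(V_{I_j}\cap\mathbb Z^d)/(N\cap V_{I_j})$, and this group embeds in $G$. ∎

### Convex order

**Definition.** For random points of $\mathbb R^n$, write $Y\preceq X$ if $\mathbb E\,h(a_i^TY)\le\mathbb E\,h(a_i^TX)$ for every $i$ and every convex $h:\mathbb R\to\mathbb R$.

If $Y\preceq X$, then $\mathbb EY=\mathbb EX$ and $\mathbb E\,g(Y)\le\mathbb E\,g(X)$. If moreover $X$ lies in $P$, then so does $Y$, as one sees from $h(t)=(t-b_i)^+$.

The next lemma uses conformal exchanges between pairs of solutions, as in Ligthart's majorization arguments [17]. We also need the following bound of van Emde Boas and Kruyswijk (see [2, Theorem 1.1]).

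> In a finite abelian group $G$ of exponent $D$, a sequence without a nonempty zero-sum subsequence has length less than $D(1+\ln(|G|/D))$.

**Lemma 4.** *Let $M$ be a subgroup of $\mathbb Z^d$, let $y_0\in\mathbb Z^d$, and let $X$ be a random point of $S=\{x\in P\cap\mathbb Z^n:Wx\in y_0+M\}$. There is a random point $Y\preceq X$ of $S$ with the following properties.*

*(a) If $M=D\mathbb Z^d$, then $\|Y-\mathbb EX\|_{\mathcal C}\le\min\{nD,\ n+D(1+(d-1)\ln D)\}$.*

*(b) If $M=M_I$, then $\|Y-\mathbb EX\|_{\mathcal C}\le\rho$.*

*Proof.* The set $S$ is finite, so the distributions on $S$ with $Y\preceq X$ form a nonempty compact set. Choose one that minimizes $\mathbb E\|AY\|_2^2$. Let $x\ne x'$ be values of $Y$, and let $x'-x=\sum_{j=1}^k\lambda_jz_j$ be a conformal decomposition. Since $\mathbb EX$ is a convex combination of values of $Y$, it suffices to prove the stated bounds for $\sum_j\lambda_j$. We claim:

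$(*)$ There is no nonzero $\kappa\in\mathbb Z^k$ with $0\le\kappa_j<\lambda_j$ for all $j$ and $\sum_j\kappa_jWz_j\in M$.

Otherwise put $z=\sum_j\kappa_jz_j$. For each $i$, the numbers $a_i^T(x+z)$ and $a_i^T(x'-z)$ lie between $a_i^Tx$ and $a_i^Tx'$ and have the same sum as these. They lie strictly between them if $a_i^Tz_j\ne0$ for some $j$ with $\kappa_j>0$, and such an $i$ exists. In particular, $x+z$ and $x'-z$ belong to $S$. Move a small probability from $x$ to $x+z$, and the same probability from $x'$ to $x'-z$. This preserves $Y\preceq X$ and decreases $\mathbb E\|AY\|_2^2$, which proves $(*)$.

(a) Applying $(*)$ to $D$ times a unit vector gives $\lambda_j\le D$. For the second bound, form a sequence in $(\mathbb Z/D\mathbb Z)^d$ with $\lceil\lambda_j\rceil-1$ copies of $Wz_j$ for each $j$. Its length is at least $\sum_j\lambda_j-n$. By $(*)$ it has no nonempty zero-sum subsequence, so the quoted bound applies.

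(b) Choose a basis $u_1,\dots,u_r$ of $V_I$ from $W\mathcal C_I$. The cone $\{\kappa\in\mathbb R^k_+:\sum_j\kappa_jWz_j\in V_I\}$ contains $\lambda$.

Consider an extreme ray of this cone, with support $J$. The vectors $Wz_j$ ($j\in J$) and $u_1,\dots,u_r$ satisfy exactly one linear relation up to scaling. So there are at most $d+1$ of them, and Cramer's rule gives the relation integer coefficients bounded by $H$. The ray thus has an integer generator $\kappa$ with $\|\kappa\|_1\le(d+1)H$ and $\sum_j\kappa_jWz_j\in M_I$.

Write $\lambda$ as a nonnegative combination of at most $n$ such generators. By $(*)$, no coefficient exceeds $1$. Hence $\sum_j\lambda_j\le\rho$. ∎

The following lemma plays the part that the diagonal Frobenius number plays in [1]. Depth inside a cone is replaced by the spread of a random point, which lets us control all costs at once.

**Lemma 5 (rounding).** *Let $X$ be a random point of $P\cap\mathbb Z^n$, and let $y=\mathbb E\,WX$. Suppose that $I\subseteq\{1,\dots,m\}$ satisfies*

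*(i) $y-Wx\in M_I$ for every value $x$ of $X$;*

*(ii) $\mathbb E\,|a_i^T(X-\mathbb EX)|\ge\theta$ for every $i\in I$.*

*Then there is a random integer point $Z\preceq X$ with $WZ=y$ always. In particular, $y\in\mathcal R$ and $\varphi(y)\le\mathbb E\,g(X)$.*

*Proof.* By (i), $y$ is integral. Take $Y\preceq X$ from Lemma 4(b), with $y_0=y$. Choose $z_1,\dots,z_r\in\mathcal C_I$ whose images form a basis of $V_I$. These images generate a lattice $N$ with $|M_I/N|\le H$.

*Moving onto the fiber.* Let $x$ be a value of $Y$, and put $u=y-Wx$. Then $u\in M_I$ and $\|u\|_\infty\le\rho L$. In a group of order at most $H$, every element is a sum of fewer than $H$ terms from any generating set. So there is a sum $z'$ of fewer than $H$ circuits from $\mathcal C_I$ with $u-Wz'\in N$.

Write $u-Wz'=\sum_j\beta_jWz_j$ with $\beta_j\in\mathbb Z$. Cramer's rule gives $|\beta_j|\le(\rho+H)H$. The integer vector $z(x)=z'+\sum_j\beta_jz_j$ lies in $\operatorname{span}\mathcal C_I$ and satisfies
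$$W(x+z(x))=y,\qquad \|z(x)\|_{\mathcal C}\le H+dH(\rho+H)\le\rho^2 .$$

*Restoring the mean.* The vector $\zeta=\mathbb E\,z(Y)$ lies in $U=\operatorname{span}\mathcal C_I\cap\ker W$. For each $z\in\mathcal C_I$, Cramer's rule gives a vector $\alpha_0z-\sum_{j=1}^r\alpha_jz_j\in U$ with $\alpha_0\ne0$ and integer coefficients bounded by $H$. These vectors span $U$, because $W$ is injective on the span of $z_1,\dots,z_r$.

Select a basis of $U$ among them and express $\zeta$ in it. Round each coefficient randomly to an adjacent integer, keeping its mean. This gives a random point $\xi$ of $U\cap\mathbb Z^n$ with $\mathbb E\xi=\zeta$ and $\|\xi-\zeta\|_{\mathcal C}\le n(d+1)H=\rho$.

Put $Z=Y+z(Y)-\xi$. Then $Z$ is integral, $WZ=y$ and $\mathbb EZ=\mathbb EX$. Since $\rho\ge 2$,
$$\|Z-\mathbb EX\|_{\mathcal C}\le\rho+2\rho^2+\rho\le3\rho^2 .$$

*Comparing $Z$ with $X$.* For $i\notin I$ we have $a_i^TZ=a_i^TY$, so the required inequalities follow from $Y\preceq X$.

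For $i\in I$, put $X'=a_i^T(X-\mathbb EX)$ and $Z'=a_i^T(Z-\mathbb EX)$. Both have mean zero. We have $|Z'|\le\theta/2$, while (ii) gives $\mathbb E(X')^+\ge\theta/2$. So for every $s\ge0$,
$$\mathbb E(Z'-s)^+\le(\theta/2-s)^+\le\mathbb E(X'-s)^+ .$$
The same holds for $-Z'$ and $-X'$. On a finite set, every convex function is an affine function plus a nonnegative combination of the functions $(t-s)^+$ and $(-t-s)^+$ with $s\ge0$. Hence $Z\preceq X$. ∎

## 5. δ-Certified Sets

**Definition.** Let $K\subseteq\mathbb R^d\times\mathbb R$.

- $K$ *lies below $\varphi$* if $t<\varphi(y)$ for all $(y,t)\in K$ with $y\in\mathbb Z^d$.
- A residue class $\Lambda$ *certifies* $K$ if $t<\varphi_\Lambda(y)$ for all $(y,t)\in K$ with $y\in\Lambda$.
- $K$ is *$\delta$-certified* if every point of $\mathbb Z^d$ belongs to a class of modulus at most $\delta$ that certifies $K$.

Since $\varphi_\Lambda\le\varphi$ on $\Lambda$, a $\delta$-certified set lies below $\varphi$. We will prove the converse for convex sets. The next example shows that $\delta$ must then be at least of order $L^d$.

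**Example.** Let $\omega\ge2$, and choose a prime $p$ with $\omega^d/2<p\le\omega^d$. Consider the lattice
$$M=\Big\{y\in\mathbb Z^d:\ \sum_j\omega^{j-1}y_j\equiv0\pmod p\Big\}.$$
It has a basis consisting of the vectors $\omega\mathbf e_j-\mathbf e_{j+1}$ for $j<d$ and one vector $c\in\{0,\dots,\omega\}^d$ with $\sum_j\omega^{j-1}c_j=p$. Take these as the columns of $W$, and let $P=[-B,B]^d$ and $g=0$. Then $n=d$, $\Delta=1$ and $L=\omega$.

The set $K=\{(\mathbf e_1,0)\}$ lies below $\varphi$, since $\mathbf e_1\notin M$. For each $D<p$, the class $\Lambda=\mathbf e_1+D\mathbb Z^d$ meets $M$ in a full-dimensional affine lattice. For large $B$ it follows that $\varphi_\Lambda(\mathbf e_1)=0$. So $K$ is not $\delta$-certified for any $\delta\le L^d/2$.

## 6. Main Result (Geometric Version)

With $H$ and $\theta$ as in Section 4, define
$$\eta=(8d^2)^dH^2,\qquad T=(4n^3\theta H\eta)^2,\qquad \delta=TH .$$
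Then $\delta\le n^{10}\Delta^2(2dL)^{O(d)}$. This number does not depend on $m$, $b$ or $g$.

**Theorem 6.** *Every convex set $K$ that lies below $\varphi$ is $\delta$-certified.*

*Proof.* Put $q=\eta\sqrt T$ and $\sigma=2n^2\theta q$. Then
$$2n\mid T,\qquad n\sigma H=T/2 . \tag{2}$$
Suppose that some $y_0\in\mathbb Z^d$ lies in no certifying class of modulus at most $\delta$. For $e\in\{1,\dots,H\}$, call a random point $X$ of $P\cap\mathbb Z^n$ an *$e$-witness* if

- (W1) $\mathbb E\,WX$ and all values of $WX$ lie in $y_0+Te\,\mathbb Z^d$;
- (W2) $(\mathbb E\,WX,t)\in K$ for some $t\ge\mathbb E\,g(X)$;
- (W3) every value of $X$ has probability at least $1/q$.

**Step 1: there is an $e$-witness for every $e\le H$.** Let $D=Te\le\delta$. The class $y_0+D\mathbb Z^d$ does not certify $K$, so some $X$ satisfies (W1) and (W2). Put $y=\mathbb E\,WX$, and replace $X$ by the random point from Lemma 4(a). This preserves (W1) and (W2).

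For every value $x$ of $X$, the vector $v_x=(Wx-y)/D$ is integral. Since $D\ge\max\{n,3\}$,
$$\|v_x\|_\infty\le L\,(2+(d-1)\ln D)\le 2dL\ln\delta\le4d^2L\,\delta^{1/(2d)} .$$
Now minimize $\sum_xp_xg(x)$ subject to
$$p\ge0,\qquad\sum_xp_x=1,\qquad\sum_xp_xv_x=0,$$
where $x$ ranges over the values of $X$. The distribution of $X$ is feasible, so an optimal vertex again satisfies (W1) and (W2). By Cramer's rule, its entries have a common denominator of at most
$$(d+1)!\,(4d^2L)^d\sqrt\delta\ \le\ (8d^2)^dH\sqrt{TH}\ \le\ q .$$
This gives (W3).

**Step 2: choice of the modulus.** Let $S_e$ be the finite, nonempty set of all values of all $e$-witnesses, and let
$$I_e=\{i:\ |a_i^T(x-x')|>\sigma\text{ for some }x,x'\in S_e\}.$$
If $e$ divides $e'\le H$, then every $e'$-witness is an $e$-witness, so $I_{e'}\subseteq I_e$.

Put $e_0=1$ and $e_{k+1}=\operatorname{lcm}(e_k,\operatorname{ind}(I_{e_k}))$. Inductively, $I_{e_0}\supseteq\dots\supseteq I_{e_k}$, and $e_{k+1}$ is the least common multiple of the indices of these sets. By Lemma 3, $e_{k+1}\le H$. The sequence is therefore well defined and eventually constant.

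Fix its final value $e$, and write $I=I_e$. Then $\operatorname{ind}(I)$ divides $e$, so
$$V_I\cap Te\,\mathbb Z^d=Te\,(V_I\cap\mathbb Z^d)\subseteq T M_I . \tag{3}$$

**Step 3: $W(x-x')\in V_I$ for all $x,x'\in S_e$.** Take a conformal decomposition $x-x'=\sum_j\lambda_jz_j$. If $z_j\notin\mathcal C_I$, then $|a_i^Tz_j|\ge1$ for some $i\notin I$, and so $\lambda_j\le|a_i^T(x-x')|\le\sigma$. Thus $W(x-x')\in w+V_I$ for some $w$ with $\|w\|_\infty\le n\sigma L$.

Choose a basis $u_1,\dots,u_r$ of $V_I$ from $W\mathcal C_I$. If $W(x-x')\notin V_I$, then the matrix with columns $u_1,\dots,u_r,W(x-x')$ has a nonzero minor of order $r+1$. By (W1), this minor is divisible by $T$. It does not change when the last column is replaced by $w$, so its absolute value is at most $n\sigma H=T/2$. This is impossible.

**Step 4: mixing $2n$ witnesses.** Among the differences of points of $S_e$, choose a basis of their span whose parallelepiped has maximal volume. By Cramer's rule, every difference has coefficients in $[-1,1]$ in this basis. Pad the basis with zero differences to obtain $n$ vectors $x_j-x_j'$, with $x_j,x_j'\in S_e$.

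For each of these $2n$ points, choose an $e$-witness that has it as a value. Call the witnesses $X_1,\dots,X_{2n}$, let $X$ be their uniform mixture, and put $y=\mathbb E\,WX$. We check the hypotheses of Lemma 5.

Let $x$ be a value of $X$. For each $k$, the vector $\mathbb E\,WX_k-Wx$ lies in $V_I$ by Step 3 and in $Te\,\mathbb Z^d$ by (W1). By (3) it lies in $TM_I$. Since $2n\mid T$, averaging over $k$ gives $y-Wx\in M_I$. This is (i).

Let $i\in I$. By the choice of the basis, $|a_i^T(x_j-x_j')|>\sigma/n$ for some $j$. By (W3), $X$ takes each of the values $x_j$ and $x_j'$ with probability at least $1/(2nq)$. Hence
$$\mathbb E\,|a_i^T(X-\mathbb EX)|\ge\frac{\sigma}{2n^2q}=\theta .$$
This is (ii).

Lemma 5 gives $y\in\mathcal R$ and $\varphi(y)\le\mathbb E\,g(X)$. On the other hand, $K$ is convex, so averaging (W2) over the $X_k$ gives a point $(y,t)\in K$ with $t\ge\mathbb E\,g(X)$. Then $K$ does not lie below $\varphi$, a contradiction. ∎

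Theorem 6 has no exceptional region near the boundary of $WP$. Applied to a vertical half-line or line, it gives a duality statement.

**Corollary 7.** *For every $y\in\mathbb Z^d$ there is a positive integer $D\le\delta$ with the following property.*

*(a) If $y\in\mathcal R$, then for some $\pi\in\mathbb R^d$,*
$$\varphi(y)=\min\{g(x)+\pi^T(y-Wx):\ x\in P\cap\mathbb Z^n,\ Wx\equiv y\!\!\pmod D\}.$$

*(b) If $y\notin\mathcal R$, then $y\notin\operatorname{conv}(\mathcal R\cap(y+D\mathbb Z^d))$.*

*Proof.* Apply Theorem 6 to $K=\{(y,t):t<\varphi(y)\}$. A certifying class $\Lambda$ through $y$ satisfies $\varphi_\Lambda(y)=\varphi(y)$. This proves (b). For (a), let $\pi$ be a subgradient of the polyhedral function $\varphi_\Lambda$ at $y$. ∎

Closing a Lagrangian gap by congruences goes back to Gomory's group relaxation [11] and to Bell and Shapiro [3]. Corollary 7 bounds the modulus polynomially for fixed $d$, independently of the right-hand side and the costs.

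The algorithm rests on a second consequence.

**Corollary 8.** *Suppose that (1) has finite optimal value $\tau$.*

*(a) Every minimizer of $f+\varphi$ lies in a class $\Lambda$ of modulus at most $\delta$ with $\min_\Lambda(f+\varphi_\Lambda)=\tau$.*

*(b) The lexicographically smallest minimizer $y^*$ of $f+\varphi$ is also the lexicographically smallest minimizer of $f+\varphi_\Lambda$ over $\Lambda$, for some class $\Lambda$ of modulus at most $\delta$.*

*Proof.* For (a), apply Theorem 6 to $\{(y,t):f(y)+t<\tau\}$ and use $\varphi_\Lambda\le\varphi$ on $\Lambda$.

For (b), take
$$K=\{(y,t):\ (f(y)+t,\,y)<_{\rm lex}(\tau,\,y^*)\}.$$
This set is convex and lies below $\varphi$. Let $\Lambda$ be a certifying class through $y^*$. Then $(f(y)+\varphi_\Lambda(y),y)\ge_{\rm lex}(\tau,y^*)$ for all $y\in\Lambda$. Equality holds at $y^*$, since $\varphi_\Lambda(y^*)\le\varphi(y^*)$. ∎

## 7. The Algorithm

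- For each residue class $\Lambda$ of modulus at most $\delta$, compute the lexicographically smallest minimizer $y_\Lambda$ of the convex function $f+\varphi_\Lambda$ over $\Lambda$. Skip the class if the minimum is infinite.
- Call the fiber oracle at each $y_\Lambda$.
- Among the points it returns, output one that minimizes $f(Wx)+g(x)$. If there is none, report infeasibility.

Correctness follows from Corollary 8(b). The enumeration of lattices is modeled on [1], but no recursion along the boundary is needed. It remains to show that $\varphi_\Lambda$ can be computed from few fibers.

**Lemma 9.** *Let $\Lambda$ have modulus $D\le\delta$. In time $(2nL)^{O(d)}\ell^{O(1)}$, one can find a point of $\mathcal R\cap\Lambda$ or show that there is none. If there is one, a first-order query to $\varphi_\Lambda$ can be answered within the same time, up to a factor polynomial in the length of the query.*

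*Proof.* Put $\gamma=nDL$.

*A first point.* Compute any $\hat x\in P$. Suppose that $x\in P\cap\mathbb Z^n$ and $Wx\in\Lambda$. Decompose $\hat x-x=\sum_j\lambda_jz_j$ conformally, and put
$$x'=x+\sum_jD\lfloor\lambda_j/D\rfloor z_j .$$
Each $a_i^Tx'$ lies between $a_i^Tx$ and $a_i^T\hat x$, so $x'\in P\cap\mathbb Z^n$. Moreover, $Wx'\in\Lambda$ and $\|Wx'-W\hat x\|_\infty\le\gamma$. So it suffices to query the at most $(2nL+1)^d$ points of $\Lambda$ within $\ell_\infty$-distance $\gamma$ of $W\hat x$. Let $u_0$ be a point of $\mathcal R\cap\Lambda$ found in this way.

*Values and subgradients.* For a rational $y$, query the at most $(2nL+5)^d$ points of $\Lambda$ within distance $\gamma+2$ of $y$. Let $\psi_y$ be the convex envelope of $\varphi$ on these points. By Lemma 4(a), a finite value $\varphi_\Lambda(v)$ is attained by a random point whose images lie within distance $\gamma$ of $v$. Therefore
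$$\psi_y(v)=\varphi_\Lambda(v)\qquad\text{whenever }\|v-y\|_\infty\le2 . \tag{4}$$
A linear program computes $\psi_y(y)$. If this value is finite, the dual program gives a subgradient of $\psi_y$ at $y$. By (4) and convexity, it is also a subgradient of $\varphi_\Lambda$.

*Separation.* Suppose that $\varphi_\Lambda(y)=\infty$. Bisect the segment from $u_0$ to $y$ to find points $y'\in\operatorname{dom}\varphi_\Lambda$ and $y''\notin\operatorname{dom}\varphi_\Lambda$ at distance at most $1$. A linear program finds the last point $\bar y$ of the segment $[y',y'']$ that lies in the polytope $\operatorname{dom}\psi_{y'}$. Its dual gives an inequality that is valid for this polytope, tight at $\bar y$ and violated by $y''$, hence also by $y$.

By (4), the domains of $\psi_{y'}$ and $\varphi_\Lambda$ agree near $\bar y$. By convexity, the inequality is valid for all of $\operatorname{dom}\varphi_\Lambda$. ∎

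**Proof of Theorem 1.** We use Dadush's deterministic algorithm [6, Theorem 7.1.2].

> Given a compact convex set in $\mathbb R^d$ by a strong separation oracle and a containing ball, one can find an integer point in it, or show that there is none, in time $d^{O(d)}$ times a polynomial in the encoding length.

Fix a class $\Lambda$ that meets $\mathcal R$, and put $F=f+\varphi_\Lambda$. The sublevel sets of $F$ are compact convex subsets of $WP$. Lemma 9 and the oracle for $f$ give strong separation for them. After an affine change of variables, we can therefore test whether a sublevel set meets $\Lambda$.

A finite value of $\varphi_\Lambda$ comes from a basic solution involving at most $d+1$ fibers. So the finite values of $F$ on $\Lambda$ are rationals of length $\ell^{O(1)}$, and binary search finds the minimum exactly. Another $d$ binary searches, with added bounds on the coordinates, find $y_\Lambda$.

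Each class takes time $(2dnL)^{O(d)}\ell^{O(1)}$. There are at most $\delta^{d+1}\le(n\Delta)^{O(d)}(2dL)^{O(d^2)}$ classes. ∎

**Proof of Corollary 2.** We use the following results of Hochbaum and Shanthikumar [12].

> Consider separable convex minimization over a polytope in $k$ variables, with an integer constraint matrix whose subdeterminants are bounded by $\Delta'$. If an integer point is feasible, then every continuous optimum is within $\ell_\infty$-distance $k\Delta'$ of an integer optimum. A point within distance $1$ of a continuous optimum can be computed in time polynomial in $\Delta'$ and the encoding length. If $\Delta'=1$, an integer optimum can be computed in polynomial time.

We apply these results to the fiber problem, interpolating the costs linearly between integers. This confines the search to a known box of radius $k\Delta'+1$.

(a) As in [7], merge variables that have the same column in $W$. The cost of a merged variable is the least cost of distributing its value among the original variables. It is convex, since its increments are the sorted increments of the original costs. It can be evaluated, together with an optimal distribution, by the case $\Delta'=1$ above.

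We may thus assume $n\le(2\omega+1)^d$. The circuits are the vectors $\pm\mathbf e_j$, so $\Delta=1$ and $L=\omega$. The fiber problem has $\Delta'\le(d\omega)^d$, so its box has radius $(2d\omega)^{O(d)}$. Dynamic programming over the partial sums of $Wx$ solves it with $(2d\omega)^{O(d^2)}$ states. Now apply Theorem 1.

(b) Introduce variables $s=Ax$ to make the cost separable. Laplace expansion along the rows of $W$ gives $\Delta'\le(n\omega)^d\Delta$ for the fiber problem, so its box has polynomial radius.

The support of each row of $A$ is a clique, and hence lies in a bag of a tree decomposition. Run dynamic programming over this decomposition. A state consists of the values of the variables in a bag and the contribution to $Wx$ of the variables already eliminated. For fixed $d$ and treewidth there are polynomially many states. This implements the fiber oracle, and Theorem 1 applies. ∎

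## 8. Future Work

- The example in Section 5 shows that the exponent of $L$ in $\delta$ must be at least $d$. Is $\delta\le c_d\,(n\Delta)^{O(1)}L^d$ enough?
- Can the factor $(n\Delta)^{O(d)}$ in Theorem 1 be removed, so that only $d$ and $L$ enter as parameters?
- Is there a version of Theorem 6 for mixed-integer sets when $W$ also acts on the continuous variables?
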